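# The Price of a Moving Hidden State: Tight Bounds for Online POMDP Planning

Claude

*Autonomous unpublished manuscript*

**Abstract.** POMDP-lite is the class of partially observable Markov decision processes (POMDPs) with deterministic hidden dynamics. It was proposed as a class in which a fast planner can be near-Bayesian-optimal at all but a few steps. This paper determines how few, both for this class and for general POMDPs with observed rewards. Let $N$ be the number of hidden values, $H$ the effective horizon, and $h$ the entropy that one step adds to the hidden state. We give a planner whose running time is exponential only in a free parameter $k$. In expectation it is $\epsilon$-suboptimal at $O\big(\frac{NH}{k\epsilon^2}(\ln N+hT)\big)$ of the first $T$ steps. Under the randomized Exponential Time Hypothesis, this tradeoff is optimal up to logarithmic factors. It follows that acting near-optimally at most steps takes time exponential in $\min\{H,N,1+NHh\}$, up to logarithmic factors in the exponent. We further prove a dichotomy for deterministic hidden registers of bounded size. If the register is reversible, a polynomial-time planner needs a number of suboptimal steps only logarithmic in $N$. Otherwise it needs $N^{1-o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

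## I. INTRODUCTION

A robot that cannot see the whole state of its world has to act and learn at once. The POMDP [2] describes this problem exactly, but even approximate POMDP planning is intractable [3], [4]. Chen, Frazzoli, Hsu and Lee [1] proposed a remedy with two parts. They restrict the model to *POMDP-lite*, where the hidden variables have deterministic dynamics. They also relax the goal, and let the planner fall short of the optimal Bayesian policy at a limited number of steps. We call these steps *mistakes*.

Their analysis leaves open whether the remedy works for the whole class. Their mistake bound assumes that a reward bonus decreases monotonically, and it grows with the number of states of an auxiliary MDP. When the hidden variable moves, the states of that MDP are entire histories. The analysis also does not cover hidden dynamics that are only nearly deterministic.

We address these questions through the *hidden entropy* $h$, the uncertainty that one step adds to a known hidden state. There are three results.

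- *A tradeoff between computation and mistakes.* Planning for $k$ of the $N$ hidden values at a time gives $O\big(\frac{NH}{k\epsilon^2}(\ln N+hT)\big)$ mistakes in $T$ steps. Rewards must be observed, but nothing else is assumed about the sensors, the dynamics or the prior.
- *A matching lower bound.* Under a standard hypothesis, no planner with the same running time does better by more than logarithmic factors. In POMDP-lite, dividing the mistakes by $k$ costs time exponential in $k$. In general POMDPs, polynomial-time planning works up to $h\approx 1/(NH)$ and fails beyond it.
- *A dichotomy.* The factor $N$ comes from erasure. A single rewritable hidden bit forces it, while reversible hidden dynamics with bounded cells reduce it to $\ln N$.

The Tiger problem [2] illustrates the scale. The one-shot game of [1] has $h=0$, and so does a tiger that changes doors in a fixed response to the agent's actions. A tiger that wanders among $N$ doors with small probability $\delta$ per step has $h\approx\delta\ln(N/\delta)$. The repeated game has $h=\ln 2$.

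The upper bound rests on one observation. A plan optimized for $k$ sampled hidden values may overfit them. It can do so only if its value varies from one hidden value to another, and then executing it reveals information. The agent can gain at most $\ln N+hT$ nats in $T$ steps, so overfitting cannot hurt it often.

## II. RELATED WORK

General guarantees for POMDP planning are exponential in $N$ for grids and covers of the belief space [9], [10], [13], and exponential in $H$ for tree search [11]. The number of scenarios in the DESPOT bound grows with the size of the policy [12]. Quasipolynomial time is possible when observations are sufficiently informative [14], which we do not assume. The models with $h=0$ are the posterior-deterministic POMDPs of Fijalkow et al. [15], who show that their reachability values can be approximated.

The near-Bayesian criterion is due to Kolter and Ng [5]. Their bounds and those of [6] concern a static parameter with a Dirichlet prior. The work closest to ours is that of Lattimore, Hutter and Sunehag [8]. For $N$ arbitrary environments they obtain $\tilde O(NH/\epsilon^2)$ suboptimal steps in our units, measured against a policy that knows the environment. This is essentially the case $k=1$, $h=0$ of Theorem 1, and we borrow their alternation of greedy steps and exploration phases. Their lower bound is statistical. It says nothing about the Bayesian criterion, under which an unbounded planner makes no mistakes at all. To our knowledge, the tradeoff in $k$, its extension to $h>0$, the matching computational lower bounds and the dichotomy are new.

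Several ingredients are known. Variance bonuses appear in [7]. Charging losses to information follows Russo and Van Roy [16], whose method has been applied to MDPs [18] and, through entropy rates, to nonstationary bandits [17]. Our lower bound combines hidden clauses [3], [4], sampled products [19] and the usual bandit argument [20]. The analysis of reversible dynamics adapts a counting argument for regular branching programs [21] and the segmented exploration policies of Kwon et al. [22]. The pattern that separates the two sides of the dichotomy is familiar from reversible automata [23].

## III. POMDPS WITH BOUNDED HIDDEN ENTROPY

### A. Definition

A POMDP is a tuple $(S,\Theta,A,P,r,\gamma)$. The observed states form a finite set $S$, into which the last observation is folded as in [1]. There are $N\ge2$ hidden values $\theta\in\Theta$, the actions form a finite set $A$, and $P(s',\theta'\mid s,\theta,a)$ is the transition kernel. The reward $r(s,a,s')\in[0,1]$ is a function of observed quantities. This covers any finite-valued reward that the agent sees, and Theorem 2(c) shows that the restriction is needed.

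Let $H=1/(1-\gamma)\ge2$. We normalize values as $(1-\gamma)\mathrm E\sum_t\gamma^tr_t\in[0,1]$, so an error of $\epsilon$ here is an error of $\epsilon H$ in [1]. The optimal Bayesian value at belief $b$ is $V^*(s,b)$. We write $\mathrm{Ent}$ for entropy in nats and $\mathrm{TV}$ for total variation distance.

**Definition 1.** The *hidden entropy* $h$ is the maximum over $(s,\theta,a)$ of the conditional entropy $\mathrm{Ent}(\theta'\mid s')$, where $(s',\theta')\sim P(\cdot\mid s,\theta,a)$.

Thus $h=0$ exactly when $\theta'=f(\theta,s,a,s')$ for some function $f$. Every POMDP-lite has $h=0$.

A *planner* is a randomized algorithm that receives the model, the initial pair $(s_0,b_0)$ and $\epsilon\in(0,1)$, and then acts online. Let $\mathcal F_t$ contain the history up to $s_t$ and the planner's coins from earlier steps. Let $b_t$ be the law of $\theta_t$ given $\mathcal F_t$.

**Definition 2.** Let $V_t=(1-\gamma)\mathrm E[\sum_{i\ge0}\gamma^ir_{t+i}\mid\mathcal F_t]$. Step $t$ is a *mistake* if $V_t<V^*(s_t,b_t)-\epsilon$. The expected number of mistakes among the first $T$ steps is $m(T)$.

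Running times are per step and include preprocessing. They omit a factor polynomial in $t$ and the size of the model, which pays for exact rational arithmetic.

### B. Plans for $k$ Hypotheses

Let $f(\theta,s,a,s')$ be a most likely value of $\theta'$, chosen arbitrarily when $s'$ is impossible. The *lite version* of a POMDP keeps the kernel $P(s'\mid s,\theta,a)$ and always sets $\theta'=f(\theta,s,a,s')$. In the lite version the support of a belief never grows.

A *grid belief* is supported on at most $k$ values, and its probabilities are multiples of $1/\lceil 8kH/\epsilon\rceil$. Form a finite MDP on pairs $(s,g)$ with $g$ a grid belief. A transition applies Bayes' rule in the lite version and rounds the result to a nearest grid belief. An optimal policy of this MDP is a finite-state controller. After an observation that is impossible under $g$, the controller moves to an arbitrary grid belief.

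A *plan* is this controller started at one of its nodes. Let $\Pi_s$ be the set of plans that start at $s$. The continuation of a plan is again a plan. Let $\alpha_\pi(\theta)$ be the value of $\pi$ in the *true* model when the hidden value is $\theta$. These values solve a linear system, so all plans and their values can be computed in time $(NH/\epsilon)^{O(k)}$.

**Lemma 1.** If a belief $p$ is supported on at most $k$ values, then some $\pi\in\Pi_s$ satisfies $\langle p,\alpha_\pi\rangle\ge V^*(s,p)-\epsilon/8-2Hh$.

### C. Algorithm

At the current belief $b$, put
$$v_\pi=\langle b,\alpha_\pi\rangle,\qquad \sigma_\pi^2=\mathrm{Var}_{\theta\sim b}\,\alpha_\pi(\theta),\qquad\lambda=\frac N{k\epsilon}.$$
The bonus $\lambda\sigma_\pi^2$ is attached to a whole plan, whereas the bonus of [1] is attached to a state-action pair.

**Algorithm 1.** Repeat the following, updating the belief in the true model after every step.

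1. Find $\pi\in\Pi_s$ that maximizes $v_\pi+\lambda\sigma_\pi^2$.
2. If $\lambda\sigma_\pi^2\le\epsilon/4$, take a *greedy step*: execute the first action of a plan with the largest $v$.
3. Otherwise run a *trial*: follow $\pi$, stopping after each step with probability $1-\gamma$.

## IV. ANALYSIS

The lemmas are proved in the final section of the paper.

### A. Sample Complexity

**Theorem 1.** For every POMDP and every $1\le k\le N$, Algorithm 1 runs in time $(NH/\epsilon)^{O(k)}$. For all $T\ge H$,
$$m(T)\le\frac{16\,NH}{k\,\epsilon^2}\big(\mathrm{Ent}(b_0)+hT\big).$$

In particular, the bound for a POMDP-lite does not depend on $T$.

For the lower bounds, a *regime* specifies each of $k,H,\epsilon,T,h$ as a function $aN^x(\ln N)^y$ with rational constants, suitably rounded. We require $k\ge1$, $\epsilon\le1/192$, $T\ge H$ and $0\le h\le1$. A planner is *forced to make* $B$ mistakes if, for infinitely many $N$, it has $m(T)\ge B$ on some POMDP with $N$ hidden values, horizon $H$ and hidden entropy at most $h$. The randomized Exponential Time Hypothesis (rETH) says that 3-SAT on $n$ variables needs randomized time $2^{\Omega(n)}$.

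**Theorem 2.** There are constants $c,C>0$ such that the following hold in every regime.

(a) Assume rETH and $k\ln^CN\le\min\{N,H\}$. Every planner with running time $N^{O(k)}$ is forced to make
$$c\,\min\Big\{T,\ \frac{NH}{k\,\epsilon^2\ln^CN}\,(\ln N+hT)\Big\}\quad\text{mistakes.}$$

(b) Assume $\mathrm{BPP}\ne\mathrm{PSPACE}$ and $H\ge N^\zeta$, where $0<\zeta<1$. Every polynomial-time planner is forced to make $c\min\{T,\ N^{1-\zeta}H(1+hT)/\epsilon^2\}$ mistakes.

(c) Under the assumptions of (b), suppose that rewards may depend on $\theta$ and go unobserved. Then every polynomial-time planner is forced to make $cT$ mistakes, even when $h=0$.

The hard models have two actions and $O(H)$ observed states. When $h=0$ they are POMDP-lite models in the sense of [1].

Together, the two theorems determine the cost of acting well most of the time.

**Corollary 1.** Fix a sufficiently small constant $\epsilon$, and let
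$$\kappa=\min\{H,\ N,\ 1+NHh\}.$$
Running time $2^{\tilde O(\kappa)}$ suffices to guarantee $m(T)\le\epsilon T$ for all $T\ge32NH\ln N/\epsilon^3$. Here $\tilde O$ hides logarithms of $N$, $H$ and $|A|$. Under rETH, running time $2^{\kappa/\ln^CN}$ cannot guarantee $m(T)\le\epsilon T$ in any regime with $\kappa\ge2\ln^CN$.

*Proof.* Apply Theorem 1 with $k=\max\{1,\lceil32NHh/\epsilon^3\rceil\}$. If this exceeds $N$, build the grid with $k=N$ in the true model. The term $2Hh$ then disappears from Lemma 1, and greedy steps alone make no mistakes by Lemma 4. If $\kappa=H$, use sparse sampling [11] on the belief MDP. It is $\epsilon$-optimal from every belief and takes time $(|A|H/\epsilon)^{O(H\ln(H/\epsilon))}$.

For the lower bound, take $k=\lfloor\kappa/(2\ln^CN)\rfloor$. Then $NHh\ge k\ln^CN$, so Theorem 2(a) forces $cT>\epsilon T$ mistakes. ∎

### B. Proof of Theorem 1

The first lemma says that the bonus covers the error of planning for only $k$ values.

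**Lemma 2 (Optimism).** If $Hh\le\epsilon/16$, then $V^*(s,b)\le\max_{\pi\in\Pi_s}(v_\pi+\lambda\sigma_\pi^2)+\epsilon/2$ for all $s$ and $b$.

The next two lemmas apply to any planner that alternates greedy steps and trials, provided that its set of plans is closed under continuation. For a trial that starts at $t$, let $I_t$ be the mutual information, given $\mathcal F_t$, between $\theta_t$ and the record of the trial. The record consists of its states, actions and coins. Suppose that the expected remaining length of a trial is always at most $\Lambda$.

**Lemma 3 (Information).** The expected sum of $I_t$ over trials that start before $T$ is at most $\mathrm{Ent}(b_0)+h(T+\Lambda)$.

**Lemma 4 (Accounting).** Let $L_t=\max_\pi v_\pi$ at time $t$. Suppose that greedy steps occur only when $V^*(s_t,b_t)\le L_t+3\epsilon/4$. Suppose also that a trial starting at $t$, of length $\tau$, carries a bounded $\mathcal F_t$-measurable charge $d_t\ge\epsilon/4$ such that
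$$L_t-d_t\le\mathrm E\Big[(1-\gamma)\sum_{i<\tau}\gamma^ir_{t+i}+\gamma^\tau L_{t+\tau}\,\Big|\,\mathcal F_t\Big].\tag{1}$$
Put $d_t=0$ at all other times and $\Phi(T)=\mathrm E\sum_{t<T}d_t$. Then
$$m(T)\le\frac4\epsilon\Big(\Lambda\,\Phi(T)+\sum_{i\ge1}\gamma^i\,\Phi(T+i)\Big).$$

*Proof of Theorem 1.* If $Hh>\epsilon/16$, the claimed bound exceeds $T$. So assume $Hh\le\epsilon/16$. By Lemma 2, greedy steps occur only when $V^*\le L_t+3\epsilon/4$.

Charge a trial of plan $\pi$ the amount $d_t=\lambda\sigma_\pi^2>\epsilon/4$. The choice of $\pi$ gives $L_t-d_t\le v_\pi$. The continuation of $\pi$ after the trial is a plan, so it is worth at most $L_{t+\tau}$. Hence (1) holds.

The length of a trial is geometric, so we may take $\Lambda=H$. For the same reason, the last reward of the trial has mean $\alpha_\pi(\theta)$ given $\theta_t=\theta$. Let $P_\theta$ be the law of the record given $\theta_t=\theta$, and let $P_b$ be the mixture of these laws. The last reward is a function of the record, so Pinsker's inequality gives
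$$\sigma_\pi^2\le\mathrm E_{\theta\sim b_t}\mathrm{TV}(P_\theta,P_b)^2\le I_t/2.$$
By Lemma 3, $\Phi(T)\le\frac\lambda2\big(\mathrm{Ent}(b_0)+h(T+H)\big)$. Now use $\sum_{i\ge1}\gamma^i\le H$, $\sum_{i\ge1}i\gamma^i\le H^2$ and $T\ge H$ in Lemma 4:
$$m(T)\le\frac{2\lambda H}\epsilon\big(2\,\mathrm{Ent}(b_0)+5hT\big)\le\frac{10NH}{k\epsilon^2}\big(\mathrm{Ent}(b_0)+hT\big).\qquad∎$$

### C. Proof of Theorem 2

A *stochastic formula* is a CNF formula with $n$ variables and at most $n$ clauses. The variables are set in order, some by a player and the others by public fair coins. In a *yes-instance* the player can satisfy all clauses with probability one. In a *no-instance* every strategy satisfies an expected fraction at most $1-c_0$. We use two known facts, which hold for suitable constants $c_0,C_0>0$.

- Distinguishing the two cases is PSPACE-hard [24].
- Under rETH they cannot be distinguished in randomized time $2^{O(n/\ln^{C_0}n)}$, even when the player sets every variable. This follows from the sparsification lemma [26] and PCPs of length $n\,\mathrm{polylog}\,n$ [25].

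We build a POMDP in which a satisfying strategy works for all hidden values at once. Without such a strategy, the agent can test only about $n\ln N$ of them at a time.

*Construction.* Set
$$J=\lfloor N/3\rfloor,\quad\ell=\lceil\ln J/c_0\rceil,\quad W=\lfloor H/6\rfloor,\quad\beta=48\epsilon\le\tfrac14,\quad\bar f=\frac{n\ell+13}J.$$
We will choose $n$ so that $n\ell<W$ and $\bar f\le1/32$. For each $i\le J$, sample $\ell$ clauses $C_{i,1},\dots,C_{i,\ell}$ uniformly and independently. The hidden value is a pair $(i,z)$ with $z\in\{\text{open},\text{met},\text{failed}\}$, and any remaining hidden values are unused. Initially $i$ is uniform and $z$ is open.

Time is divided into rounds. Each round has three phases of $W$ steps, and the observed state contains the position in the round.

1. *Wait.* Nothing happens.
2. *Write.* The first $n\ell$ steps set the variables of $\ell$ successive copies of the formula. A variable is set by the action, or by a fresh fair bit in the observed state. During copy $j$, the value $z$ changes from open to met when $C_{i,j}$ becomes satisfied. At the end of the copy, met becomes open and open becomes failed. The round is *accepted* if $z$ is not failed after the last copy. The final step of the phase tosses a visible coin and resets $z$ to open. The coin shows 1 with probability $\frac12+\beta$ if the round is accepted, and $\frac12$ otherwise.
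3. *Pay.* Each step pays the value of the coin. At each step, with probability $\delta$, the index $i$ is redrawn uniformly and the observed state announces a redraw.

We take a rational $\delta$ between $h/(2\ln N)$ and $h/\ln N$. The hidden entropy is then $\delta\ln J\le h$.

Call a round *young* if, when it starts, at most $R_0=\lfloor1/(512\beta^2\bar f)\rfloor$ coins have been tossed since $i$ was last drawn. Note that $R_0\ge1$. Among the first $R=\lfloor T/(3W)\rfloor$ rounds, let $Y$ be the expected number of young rounds, and let $Z$ be the expected number of accepted young rounds.

The first $\min\{R,R_0\}$ rounds are young. Each later round is young with probability at least $1-(1-\delta)^{WR_0}\ge\frac12\min\{1,\delta WR_0\}$. We have $WR\ge T/6$ and $WR_0=\Omega\big(NH/(\epsilon^2n\ln N)\big)$. So there is a constant $0<c\le1/12$ with
$$\frac{WY}2\ge c\,\min\Big\{T,\ \frac{NH}{\epsilon^2n\ln^2N}(\ln N+hT)\Big\}.\tag{2}$$

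**Lemma 5.** On a no-instance, with probability at least $0.99$ over the sampled clauses, every planner has $Z\le Y/8$.

*Proof of Theorem 2.* On a yes-instance, some policy has every round accepted. Compare the planner with this policy at a waiting step $t$. The planner gains nothing over it in later rounds. Since $\gamma^{3W}\ge1/2$ and $W\ge H/12$,
$$V^*(s_t,b_t)-V_t\ge\frac\beta{24}\Pr(\text{the current round is rejected}\mid\mathcal F_t).\tag{3}$$
So if $t$ is not a mistake, the round is accepted with conditional probability at least $1/2$. Whether the round is young is known at time $t$. Averaging over its $W$ waiting steps and summing over rounds gives $Z\ge\frac12\big(Y-m(T)/W\big)$.

Suppose that, for all large $N$, a planner keeps $m(T)$ below the right side of (2) on all these models. Then $Z\ge Y/4$ on yes-instances, while $Z\le Y/8$ on no-instances by Lemma 5. Since $Y\ge1$, the sign of $Z-3Y/16$ can be found from $O(T^2)$ simulated runs. We can therefore decide the formula with bounded error using $N^{O(1)}$ steps of the planner.

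For (a), take $C=C_0+3$ and $n=\lfloor k\ln^{C-2}N\rfloor$. Then $n\ell=o(\min\{N,H\})$, so the conditions on $n$ hold for large $N$. Any large formula can be padded to such a size at the cost of a constant factor. The total time is $2^{O(k\ln N)}\le2^{O(n/\ln^{C_0}n)}$, which contradicts rETH.

For (b), take $n=\lfloor N^{\zeta/2}\rfloor$. The total time is polynomial in $n$, which gives $\mathrm{BPP}=\mathrm{PSPACE}$.

For (c), use the same $n$, and remove the coin and the redraws. Each step of the pay phase gives an unobserved reward of 1 if $z$ is not failed, and $z$ is reset after that phase. Declare all rounds young, so that $WY/2\ge T/12$. Inequality (3) holds with 1 in place of $\beta$. The observations are now independent of $i$, so by (5) below a round of a no-instance is accepted with probability at most $\bar f$. The same reduction applies. ∎

## V. REVERSIBLE HIDDEN DYNAMICS

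### A. A Dichotomy

Let $h=0$, so that $\theta'=f(\theta,e)$ with $e=(s,a,s')$. The *cells* are the strongly connected components of the graph with edges $\theta\to f(\theta,e)$. Let $K$ be the largest size of a cell, and let $D$ be the largest number of cell changes along a path.

**Definition 3.** The hidden dynamics are *reversible* if no map $f(\cdot,e)$ sends two distinct values of a cell to the same value of that cell.

A static parameter is reversible with $K=1$ and $D=0$. Permanent changes are also allowed. In Rocksample, where a sampled rock becomes bad, $K=1$ and $D$ is the number of rocks. A hidden switch that can only be toggled is reversible. A bit that can be both set and cleared is not.

**Theorem 3.**

(a) For reversible hidden dynamics, a polynomial-time planner achieves
$$m(\infty)\le\big(K|S||A|H/\epsilon\big)^{O(K)}\big(\mathrm{Ent}(b_0)+D\big).$$

(b) Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and let $0<\zeta<1$. Every polynomial-time planner has $m(\infty)\ge N^{1-\zeta}$ on infinitely many POMDP-lite models with $K=2$, $D=0$, $|A|=2$ and $|S|,H,1/\epsilon\le N^\zeta$.

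The two parts classify all hidden registers. Fix a monoid $\mathcal M$ of maps on a finite set $Q$. An *$\mathcal M$-model* has hidden value $(i,q)$. The index $i$ is static, and $q\in Q$ is updated by an element of $\mathcal M$ that depends on $(i,s,a)$. Say that $\mathcal M$ *erases* if one of its elements sends two distinct values $p,q$ to a common value from which both are reachable.

**Corollary 2.** If $\mathcal M$ does not erase, a polynomial-time planner makes $\mathrm{poly}(|S|,|A|,H,1/\epsilon)\ln N$ expected mistakes on every $\mathcal M$-model. If $\mathcal M$ erases, the lower bound $N^{1-\zeta}$ of Theorem 3(b) holds for $\mathcal M$-models.

*Proof.* In the first case every $\mathcal M$-model is reversible, with $K,D\le|Q|$. In the second case $\mathcal M$ contains the identity, a map sending both $p$ and $q$ to $p$, and a map sending both to $q$. These are the only operations used in the proof of Theorem 3(b). ∎

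### B. Proof of Theorem 3

*Part (a).* Let $a^*(s,y)$ be an optimal action of the fully observed MDP on $S\times\Theta$. The plan $\pi_{s,y}$ starts with the guess $y$, plays $a^*$ for its guess, and updates the guess by $f$. These plans are closed under continuation, and their values are computable in polynomial time. Moreover,
$$U_t=\sum_yb_t(y)\,\alpha_{\pi_{s_t,y}}(y)\ge V^*(s_t,b_t).$$
By reversibility, for each $e$ there is a permutation $\tilde f(\cdot,e)$ of each cell that agrees with $f(\cdot,e)$ whenever the latter stays in the cell.

**Algorithm 2.** If $U_t-L_t\le3\epsilon/4$, take a greedy step. Otherwise run the following trial for $\Lambda=\lceil H\ln(4/\epsilon)\rceil$ steps, where $b$ is the belief at its start.

1. At the first step, and with probability $1/\Lambda$ at each later step, *restart*: draw a value from $b$, and let the guess $y$ be uniform in its cell.
2. With probability $1/\Lambda$ play a uniformly random action. Otherwise play $a^*(s,y)$.
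3. Update $y$ by $\tilde f$.

Let $\xi_t$ be the probability, given $\mathcal F_t$, that the true hidden value leaves its cell during a trial that starts at $t$.

**Lemma 6 (Progress).** Every trial satisfies $I_t+\xi_t\ge\iota$, where $\iota=(K|S||A|H/\epsilon)^{-O(K)}$.

The hidden value changes cells at most $D$ times. By Lemmas 3 and 6, the expected number of trials is at most $(\mathrm{Ent}(b_0)+D)/\iota$. Charge each trial $d_t=1$, so that (1) holds trivially. Lemma 4 now proves part (a).

*Part (b).* For every $\chi>0$, it is NP-hard to tell whether an $n$-vertex graph has an independent set of size at least $n^{1-\chi}$ or none larger than $n^\chi$ [27], [28]. Fix a rational $0<\chi\le\zeta/4$ and an integer $\ell>2/\zeta$ such that $\chi\ell$ is an integer.

The hidden value consists of a uniform tuple of vertices $(i_1,\dots,i_\ell)$ and a bit $z$ that starts at 1, so $N=2n^\ell$. In each round the agent writes $\ell$ subsets of the vertices, one bit per step. The bit $z$ is cleared if the $j$th subset omits $i_j$ or contains a neighbor of $i_j$. One more step ends the round and sets $z=1$. If $z$ was already 1, this step leads to an absorbing goal that pays 1 forever. All other rewards are 0.

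Put $H=2(n\ell+1)$, so that the discount over one round lies in $[\frac12,e^{-1/2}]$. Also put
$$p_1=n^{-\chi\ell},\qquad p_0=n^{-(1-\chi)\ell},\qquad\epsilon=p_1/8,\qquad R=\lfloor p_1/(32p_0)\rfloor.$$
For large $n$, each of $|S|$, $H$ and $1/\epsilon$ is at most $N^\zeta$.

The vertices that survive a given subset form an independent set. So in the no case, one round succeeds for at most a fraction $p_0$ of the tuples. Once its coins are fixed, the planner writes the same subsets until it succeeds. It therefore reaches the goal within $2R$ rounds with probability at most $2Rp_0\le p_1/16$.

In the yes case, suppose that this probability is at most $p_1/8$. Let $t$ be the scheduled start of one of the first $R$ rounds. Writing a large independent set $\ell$ times succeeds for a fraction at least $p_1$ of the tuples, so $\mathrm EV^*(s_t,b_t)\ge p_1/2$. On the other hand, $\mathrm EV_t\le p_1/8+e^{-R/2}\le p_1/4$ for large $n$. Thus $t$ is a mistake with probability at least $p_1/8$, and
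$$m(\infty)\ge Rp_1/8\ge n^{(1-3\chi)\ell}/512\ge N^{1-\zeta}.$$
A planner with fewer mistakes must therefore succeed with probability above $p_1/8$ in the yes case. Polynomially many simulations would then separate the two cases. ∎

## VI. CONCLUSION

With observed rewards, POMDP-lite admits a polynomial-time planner with polynomially many mistakes. It is the endpoint of a scale along which the exponent of the planning time grows as $NHh$. A moving hidden state nevertheless has a price. Once the dynamics can overwrite one bit, an efficient planner can do little better in the worst case than test hypotheses one at a time.

Our planners take time polynomial in $N$, and the mistake criterion does not prevent an early irreversible error. It remains open whether the dependence on $|S|$ and $|A|$ can be removed from Theorem 3(a).

## TECHNICAL PROOFS

### A. Proof of Lemma 1

Bars denote values in the lite version, and $\hat V$ is the optimal value of the grid MDP. Rounding moves a belief on $k$ values by at most $\eta=\epsilon/(16H)$ in total variation. Policy values lie in $[0,1]$, so rounding changes $\bar V^*(s,\cdot)$ and each $\langle\cdot,\bar\alpha_\pi\rangle$ by at most $\eta$.

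Let $x$ be the maximum of $|\bar V^*(s,g)-\hat V(s,g)|$ over nodes. Comparing the two Bellman equations gives $x\le\gamma(x+\eta)$, so $x\le\gamma H\eta$. The same argument gives $|\langle g,\bar\alpha_\pi\rangle-\hat V(s,g)|\le\gamma H\eta$ for the plan $\pi$ that starts at $(s,g)$. Take $g$ to be the rounding of $p$. Since $1+\gamma H=H$,
$$\bar V^*(s,p)-\langle p,\bar\alpha_\pi\rangle\le2H\eta=\epsilon/8.$$

Every distribution $\mu$ satisfies $1-\max\mu\le-\ln\max\mu\le\mathrm{Ent}(\mu)$. So each true transition departs from $f$ with probability at most $h$. Couple the two models until the first departure. The rewards at time $t$ then differ with probability at most $th$, and the two values of any policy differ by at most $(1-\gamma)\sum_t\gamma^t\,th\le Hh$. Apply this to both $V^*$ and $\alpha_\pi$. ∎

### B. Proof of Lemma 2

Let $p$ be the empirical distribution of $k$ independent draws from $b$. Put
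$$\Delta^2=\sum_{\theta:\,b(\theta)>0}\frac{(p(\theta)-b(\theta))^2}{b(\theta)}.$$
The term for $\theta$ has mean $(1-b(\theta))/k$, so $\mathrm E\Delta^2\le N/k$. Let $\pi$ be the plan that Lemma 1 gives for $p$. By Cauchy–Schwarz,
$$V^*(s,p)-\frac\epsilon4\le\langle p,\alpha_\pi\rangle\le v_\pi+\sigma_\pi\Delta\le v_\pi+\lambda\sigma_\pi^2+\frac{\Delta^2}{4\lambda}.$$
Bound $v_\pi+\lambda\sigma_\pi^2$ by its maximum over plans and take expectations. Convexity gives $V^*(s,b)\le\mathrm EV^*(s,p)$, and $N/(4\lambda k)=\epsilon/4$. ∎

### C. Proof of Lemma 3

Condition on $\mathcal F_i$ and the coins of step $i$, and let $\iota_i$ be the mutual information between $\theta_i$ and $s_{i+1}$. Under this conditioning,
$$\mathrm E\,\mathrm{Ent}(b_{i+1})\le\mathrm{Ent}(\theta_i\mid s_{i+1})+\mathrm{Ent}(\theta_{i+1}\mid\theta_i,s_{i+1})\le\mathrm{Ent}(b_i)-\iota_i+h.$$
Optional stopping and monotone convergence give $\mathrm E\sum_{i<T'}\iota_i\le\mathrm{Ent}(b_0)+h\,\mathrm ET'$ for every stopping time $T'$ of finite mean. Let $T'$ be the first time, no earlier than $T$, by which all trials started before $T$ have ended. Then $\mathrm ET'\le T+\Lambda$.

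Consider a trial that starts at $t$. Its coins carry no information about $\theta_t$. Given the past, $s_{i+1}$ depends on $\theta_t$ only through $\theta_i$. By the chain rule and the data processing inequality, $I_t$ is at most the conditional expectation of the sum of $\iota_i$ over the trial. The trials are disjoint, so the claim follows. ∎

### D. Proof of Lemma 4

A greedy step satisfies (1) with $\tau=1$ and $d_t=0$, because the continuation of the best plan is a plan. Iterating (1) from a greedy step $t$ gives
$$V_t\ge L_t-\mathrm E\Big[\sum_{i\ge1}\gamma^id_{t+i}\,\Big|\,\mathcal F_t\Big].$$
So a greedy step is a mistake only if this conditional expectation exceeds $\epsilon/4$. By Markov's inequality, the expected number of such steps before $T$ is at most $\frac4\epsilon\sum_{i\ge1}\gamma^i\Phi(T+i)$.

In expectation at most $4\Phi(T)/\epsilon$ trials start before $T$, and each has expected length at most $\Lambda$. Counting all their steps as mistakes gives the other term. ∎

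### E. Proof of Lemma 5

For a written string $x\in\{0,1\}^{n\ell}$, let $p(x)$ be the product, over the $\ell$ copies, of the fraction of satisfied clauses. Let $\phi(x)$ be the fraction of indices $i$ that accept $x$. Then $J\phi(x)$ is binomial with mean $Jp(x)$.

A binomial variable is at least $y$ with probability at most $2^{-y}$ whenever $y$ is at least six times its mean. By a union bound, with probability at least $1-2^{-7}$,
$$\phi(x)\le6p(x)+(n\ell+7)/J\quad\text{for all }x.\tag{4}$$
Assume (4). Conditioning on one copy after another shows that every strategy has $\mathrm Ep(x)\le(1-c_0)^\ell\le1/J$. Hence
$$\mathrm E\,\phi(x)\le\bar f.\tag{5}$$

Fix a young round. Condition on the redraw times before it and on the history up to the last draw of $i$. The new index is uniform and independent of both. Let $P_i$ be the law, given index $i$, of the subsequent interaction until the string of this round has been written. Let $P_0$ be the same law when all the visible coins are fair.

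We have $\mathrm{KL}(\frac12\|\frac12+\beta)=-\frac12\ln(1-4\beta^2)\le4\beta^2$. By the chain rule, $\mathrm{KL}(P_0\|P_i)$ is at most $4\beta^2$ times the $P_0$-expected number of intervening rounds that $i$ accepts. There are at most $R_0$ intervening rounds. By (5), the average of $\mathrm{KL}(P_0\|P_i)$ over $i$ is therefore at most $4\beta^2\bar fR_0$. Pinsker's and Jensen's inequalities give
$$\frac1J\sum_iP_i(i\text{ accepts this round})\le\bar f+\sqrt{2\beta^2\bar fR_0}\le\frac1{32}+\frac1{16}<\frac18.$$
Summing over rounds proves the lemma. ∎

### F. Proof of Lemma 6

Count time from the start of the trial, and fix $\theta,\theta'$ in the support of $b$. In the *reference process*, the hidden value starts at $\theta$ and moves by $\tilde f$. A *node* $u=(t,s,x)$ records a time $t<\Lambda$, an observed state, and a hidden value $x$ in the cell of $\theta$. There are at most $X=\Lambda|S|K$ nodes. Let $u_0$ be the initial node.

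Alongside this process we track a *register* $q$, which starts at $\theta'$ and also moves by $\tilde f$. The *target policy* plays $a^*(s,q)$. Let $p(v,q)$ be the probability that it visits node $v$ with register $q$. Let $\nu(v,q)$ be the same probability for the trial policy, which ignores the register.

Let $r(u,v;y)$ be the probability of reaching $v$ from $u$ by following the guess $y$, with no restarts or random actions. Let $\bar r(u,v)$ be its average over the guess drawn at a restart. Put $G=4KX^2/\epsilon$. Call $\theta'$ *typical for* $\theta$ if
$$r(u,v;y)\le G\,\bar r(u,v)\quad\text{for all }u,v\text{ and all }y\text{ in the cell of }\theta'.$$
For fixed $u,v$ and $\theta'\sim b$, the maximum of $r(u,v;y)$ over that cell has mean at most $K\bar r(u,v)$. By Markov's inequality and a union bound, $\theta'$ is atypical with probability at most $\epsilon/4$.

**Lemma 7 (Coverage).** Let $F=|A|X^2K^3G$. If $\theta'$ is typical for $\theta$, then $p(v,q)\le16(F\Lambda^2)^K\nu(v,q)$ for all $v$ and $q$.

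*Proof.* A *pattern* lists the times of the random actions and of the restarts after the first. We call these its events. Let $\mu_j(v,q)$ be the largest probability of visiting $(v,q)$ conditional on a pattern, over patterns with at most $2j$ events. A pattern with at most $2K$ events has probability at least $\Lambda^{-2K}(1-1/\Lambda)^{2\Lambda}\ge\Lambda^{-2K}/16$. So it suffices to show that $p\le F^K\mu_K$.

We construct nested sets $B_j(v)$, each with $j$ register values. Write $w_j(v)=\max_{q\notin B_j(v)}p(v,q)$, with the value 0 if no such $q$ exists. The sets will satisfy
$$F^j\mu_j(v,q)\ge\max\{p(v,q),\,w_j(v)\}\quad\text{for all }q\in B_j(v).\tag{6}$$
When $j$ reaches the size of the cell of $\theta'$, this proves the lemma.

For $j=1$, the empty pattern reaches $v$ with probability $\bar r(u_0,v)\ge\sum_qp(v,q)/G$. Let $B_1(v)$ consist of a most likely register value at $v$ under this pattern. Then (6) holds because $F\ge GK$, and $B_1(u_0)=\{\theta'\}$.

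Assume (6) for $j$ at all nodes, and fix $v$. If $w_j(v)=0$, add any value to $B_j(v)$. Otherwise, the target policy reaches $v$ with its register outside $B_j(v)$ with probability at least $w_j(v)$. Every such trajectory contains a step from some $(u,q)$ with $q\in B_j(u)$ to some $(u',q')$ with $q'\notin B_j(u')$. The triple $(u,q,u')$ determines both the action $a$ and $q'$, and there are at most $X^2K$ triples. By a union bound and typicality, one of them satisfies
$$w_j(v)\le X^2K\,w\,G\,\bar r(u',v),\qquad\text{where }w=p(u,q)\Pr(u'\mid u,a).\tag{7}$$

We have $w\le p(u',q')\le w_j(u')$. By (6) at $u'$, each value in $B_j(u')$ is reached at $u'$ with probability at least $w/F^j$ under some pattern. By (6) at $u$, the value $q'$ is reached at $u'$ with probability at least $w/(F^j|A|)$, using one extra random action. This gives $j+1$ distinct register values at $u'$. Cut each of these patterns at the time of $u'$ and add a restart there.

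Let $\Gamma(q_1,q_2)$ be the probability that a restart at $u'$ with register $q_1$, followed by no further events, leads to $(v,q_2)$. The register does not influence the trajectory, and each trajectory permutes the register values. So every row and every column of $\Gamma$ sums to $\bar r(u',v)$.

Our $j+1$ rows have total mass $(j+1)\bar r(u',v)$, and the columns in $B_j(v)$ hold at most $j\,\bar r(u',v)$ of it. One of these rows therefore has an entry of at least $\bar r(u',v)/K^2$ in a column $q_2\notin B_j(v)$. By (7),
$$\mu_{j+1}(v,q_2)\ge\frac{w\,\bar r(u',v)}{F^j|A|K^2}\ge\frac{w_j(v)}{F^{j+1}}.$$
Set $B_{j+1}(v)=B_j(v)\cup\{q_2\}$. Both $p(v,q_2)$ and $w_{j+1}(v)$ are at most $w_j(v)$, so (6) holds for $j+1$. ∎

*Proof of Lemma 6.* At a step with state $s$, hidden value $x$, register $q$ and action $a$, let $\rho$ be the sum of two terms:

- the distance $\mathrm{TV}\big(P(\cdot\mid s,x,a),P(\cdot\mid s,q,a)\big)$ between the two laws of $s'$;
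- the probability, for $s'\sim P(\cdot\mid s,x,a)$, that $f$ would take $x$ or $q$ out of its cell.

Let $\theta'$ be typical for $\theta$. The trial policy plays each action with probability at least $1/(\Lambda|A|)$. So in the reference process, Lemma 7 gives
$$\mathrm E^{\rm target}\sum_{t<\Lambda}\rho_t\le F_1\,\mathrm E^{\rm trial}\sum_{t<\Lambda}\rho_t,\qquad F_1=16(F\Lambda^2)^K\Lambda|A|.\tag{8}$$

Consider the left side of (8). Run the plan $\pi=\pi_{s,\theta'}$ in the true model from $\theta$ and from $\theta'$, coupling the observations maximally. Both runs agree with the reference process under the target policy until the observations differ or a hidden value leaves its cell. Therefore
$$\alpha_\pi(\theta')-\alpha_\pi(\theta)\le\gamma^\Lambda+\mathrm E^{\rm target}\sum_{t<\Lambda}\rho_t.\tag{9}$$

For the right side of (8), let $P_\theta$ and $\tilde P_\theta$ be the laws of the states and actions of the trial when the hidden value starts at $\theta$ and moves by $f$ and $\tilde f$, respectively. Let $\xi(\theta)$ be the probability of leaving the cell under $P_\theta$. The two laws agree on trajectories along which $f$ keeps the hidden value in its cell. So both give the remaining trajectories probability $\xi(\theta)$, and
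$$\Delta:=\mathrm{TV}(\tilde P_\theta,\tilde P_{\theta'})\le\mathrm{TV}(P_\theta,P_{\theta'})+\xi(\theta)+\xi(\theta').$$

The expected distance between two conditional laws is at most the distance between the joint laws plus the distance between the marginals. Hence the first term of $\rho_t$ has mean at most $2\Delta$ under $\tilde P_\theta$. In the second term, exits of $x$ contribute at most $\xi(\theta)$, and exits of $q$ contribute at most $\xi(\theta')+\Delta$. Thus
$$\mathrm E^{\rm trial}\rho_t\le3\,\mathrm{TV}(P_\theta,P_{\theta'})+4\xi(\theta)+4\xi(\theta').\tag{10}$$

Finally, draw $\theta$ and $\theta'$ independently from $b$, and drop the time subscripts of $U,L,I,\xi$. The left side of (9) has mean at least $U-L>3\epsilon/4$. Atypical pairs contribute at most $\epsilon/4$ to this mean, and $\gamma^\Lambda\le\epsilon/4$. The triangle inequality and Pinsker's inequality give $\mathrm E\,\mathrm{TV}(P_\theta,P_{\theta'})\le\sqrt{2I}$. Combining (8), (9) and (10),
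$$\frac\epsilon4\le F_1\Lambda\big(3\sqrt{2I}+8\xi\big)\le10F_1\Lambda\sqrt{I+\xi}.$$
So the lemma holds with $\iota=\big(\epsilon/(40F_1\Lambda)\big)^2=(K|S||A|H/\epsilon)^{-O(K)}$. ∎
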